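# Tight Bounds on the Number of Integer Variables for Risk-Adjustable Wasserstein Chance Constraints with Sampled Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many integer variables are needed to model an individual distributionally robust chance constraint with a random right-hand side and a variable risk tolerance. The ambiguity set is a Wasserstein ball around $N$ samples. The conic formulation of Zhang (2023) has about $N^2/2$ binary variables, and standard encodings give about $\log_2N$. We fix the radius and draw the samples independently from a distribution with finite mean whose density is positive and continuous on the upper tail and eventually nonincreasing. The answer then depends on the population worst-case value-at-risk as a function of the tolerance. If its second derivative is positive, as for normal data with the tolerance capped below $1/2$, the minimum is almost surely $\log_2\ln N+O(1)$. If its second derivative is negative somewhere, the minimum is almost surely $\log_2N+O(1)$. One explicit second-order cone formulation attains both values. The lower bounds hold for all mixed-integer convex formulations, of any size and with general integer variables. For exponentially decreasing densities and radii $C\sqrt{\ln N/N}\le\epsilon\le1$, the minimum number of binary variables is of order $\log\log N+\log(1/\epsilon)$.

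## 1. Introduction

A planner who must cover a random demand $\xi$ with a supply $Tx$ usually accepts some probability $\alpha$ of a shortfall. When $\xi$ is known only through $N$ samples, the planner can impose this tolerance on every distribution in a set $\mathcal D$. We take $\mathcal D$ to be all distributions on $\mathbb R$ within type-1 Wasserstein distance $\epsilon>0$ of the empirical distribution $P_N$. Pricing the tolerance leads to the following problem with a risk-adjustable distributionally robust chance constraint (DRCC):

$$\min_{x\in\mathcal X,\ \alpha}\ \{c^\top x+g(\alpha):\ (\alpha,Tx)\in S\},\tag{1}$$

where, for a given $\bar\alpha\in(0,1)$,

$$S=\Big\{(\alpha,y):\ 0\le\alpha\le\bar\alpha,\ \ \inf_{\mathbb P\in\mathcal D}\mathbb P(y\ge\xi)\ge1-\alpha\Big\}.\tag{2}$$

This is the continuous-distribution model of Zhang (2023). If $\mathcal X$ and $g$ are convex, all of its nonconvexity lies in the planar set $S$.

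A *formulation of $S$ with $r$ integer variables* is a convex set $K\subseteq\mathbb R^2\times\mathbb R^n\times\mathbb R^r$ such that $S$ is the projection of $K\cap(\mathbb R^2\times\mathbb R^n\times\mathbb Z^r)$. We do not restrict $n$ or the description of $K$. Let $r_{\mathbb Z}(S)$ be the least possible $r$, and define $r_{01}(S)$ in the same way with $\{0,1\}^r$ in place of $\mathbb Z^r$. Clearly $r_{\mathbb Z}(S)\le r_{01}(S)$. These two numbers measure how far an exact integer programming model of the constraint can be compressed.

### 1.1. Motivation and Related Literature

Variable risk tolerances under known discrete distributions are treated by Shen (2014), Lejeune and Shen (2016), and Elçi et al. (2018). For Wasserstein ambiguity with a fixed tolerance, Xie (2021) and Chen et al. (2024) derive exact reformulations, and Ho-Nguyen et al. (2022) strengthen them. Shen and Jiang (2021) obtain convexity results for fixed tolerances when the ball is centered at a Gaussian or log-concave distribution.

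Zhang and Dong (2022) combine Wasserstein ambiguity with a variable tolerance for binary decisions. The closest work to ours is Zhang (2023, Theorem 3), which allows general decisions. It models the constraint with one binary variable for each pair of indices $0\le j\le k\le N-1$.

Standard tools already improve this count. The set $S$ is a union of $O(N)$ convex pieces. The perspective formulation of Ceria and Soares (1999), with a logarithmic encoding in the manner of Vielma and Nemhauser (2011), therefore needs only $\log_2N+O(1)$ binary variables. For distinct samples the boundary of $S$ has order $N$ concave kinks, so one might expect this count to be optimal. We show that it is exponentially too large for many common distributions, because distant pieces can share a binary label.

We borrow three ideas. The lower bounds use the midpoint lemma of Lubin et al. (2022). Grouping mutually visible boundary pieces into convex sets, and the transitivity of visibility, come from the work of Browne et al. (2023) on polygons; see also Browne (2024). Finally, Kiefer and Wolfowitz (1976) showed that an empirical distribution function inherits strict concavity on a coarse grid. Our curve inherits convexity at the much finer scale of $\ln N$ samples, which is the scale of the longest atypical runs in Erdős and Rényi (1970). We are not aware of earlier sublogarithmic formulations of $S$, or of lower bounds for it.

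### 1.2. Main Contributions

The probabilistic results assume independent samples from a distribution with the tail regularity described in the abstract (Assumption A1). They hold almost surely for all large $N$. Let $t_*(\alpha)$ be the worst-case value-at-risk (VaR) over the ball of radius $\epsilon$ around the sampling distribution.

First, for a fixed radius we prove (Theorem 2) that both $r_{\mathbb Z}(S)$ and $r_{01}(S)$ equal

$$\begin{cases}\log_2\ln N+O(1)&\text{if }t_*''>0\text{ on }(0,\bar\alpha],\\ \log_2N+O(1)&\text{if }t_*''<0\text{ somewhere on }(0,\bar\alpha].\end{cases}$$

The first case applies whenever the density is strictly decreasing on the relevant tail. Both values are attained by an explicit formulation with $O(N)$ second-order cones, whose continuous relaxation projects onto the convex hull of $S$.

Second, we let the radius shrink. For exponentially decreasing densities and $C\sqrt{\ln N/N}\le\epsilon\le1$, we determine $r_{01}(S)$ within a constant factor (Theorem 3).

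Third, we extend the fixed-radius bounds to several DRCCs. We also show that the integer variables counted by these bounds can be used to encode an arbitrary 0–1 linear system (Theorem 4).

Section 2 develops the geometry, the formulation, and the sampling estimates. Sections 3 and 4 treat fixed and shrinking radii. Section 5 treats multiple constraints, and Section 6 concludes.

## 2. The Worst-Case VaR Curve and Preliminary Results

### 2.1. Arcs and Chords

Order the samples as $\xi^1\ge\dots\ge\xi^N$. Put $q(\alpha)=\xi^{\lceil N\alpha\rceil}$ and $G_N(y)=P_N(\xi>y)$. We write $|J|$ for the length of an interval $J$.

**Proposition 1** (Chen et al. 2024, Theorem 2; see Zhang 2023, Section 2.2). *A point $(\alpha,y)$ belongs to $S$ if and only if $0<\alpha\le\bar\alpha$ and $\int_0^\alpha(y-q(u))^+du\ge\epsilon$.*

Thus $S$ is the epigraph of the worst-case VaR $t:(0,\bar\alpha]\to\mathbb R$, defined by

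$$\epsilon=\int_0^\alpha(t(\alpha)-q(u))^+du=\int_{q(\alpha)}^{t(\alpha)}(\alpha-G_N(y))\,dy.\tag{3}$$

The function $t$ is continuous and strictly decreasing. In the water-filling picture of Zhang (2023), the flooded region has depth and width

$$h(\alpha)=t(\alpha)-q(\alpha)>0,\qquad w(\alpha)=\alpha-G_N(t(\alpha))>0.$$

Equation (3) gives $hw\ge\epsilon$. Put $\sigma=h/w$.

Call $\alpha\in(0,\bar\alpha)$ a *breakpoint* if $N\alpha$ is an integer or $t(\alpha)$ is a sample. Since $t(\alpha)>q(\alpha)$, the interval $(0,\alpha]$ contains at most $2N\alpha$ breakpoints. List them as $a_1<\dots<a_{M-1}$, and set $a_0=0$ and $a_M=\bar\alpha$.

*Arc $i$* is the graph of $t$ over $[a_i,a_{i+1}]\setminus\{0\}$. In its interior, $q(\alpha)$ and $G_N(t(\alpha))$ take constant values $q_i$ and $p_i$. Differentiating (3) gives $wt'+h=0$, so $hw$ equals a constant $e_i\ge\epsilon$. Hence

$$t(\alpha)=q_i+\frac{e_i}{\alpha-p_i},\qquad t'=-\sigma,\qquad(\ln\sigma)'=-\frac2w.\tag{4}$$

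Each arc is strictly convex. At a breakpoint, $\sigma$ is left-continuous and can only jump upward.

For $u<v$, define the intervals $Y_{uv}=(t(v),t(u)]$ and $Q_{uv}=(q(v),q(u)]$. Directly from the definitions,

$$w(v)-w(u)=v-u-P_N(Y_{uv}),\qquad h(v)-h(u)=|Q_{uv}|-|Y_{uv}|,\tag{5a}$$

$$w(v)\,[\sigma(u)-\sigma(v)]=\sigma(u)\,[w(v)-w(u)]-[h(v)-h(u)].\tag{5b}$$

The *chord* $ab$ joins $(a,t(a))$ and $(b,t(b))$. We say that $a$ *sees* $b$ if this chord is contained in $S$.

**Lemma 1.** *Let $0<a<b\le\bar\alpha$, $\kappa>0$, and $\ell<(b-a)/2$.*

*(i) If $\sigma(u)-\sigma(v)\ge\kappa(v-u-\ell)$ for all $a\le u<v\le b$, then $a$ sees $b$.*

*(ii) If $\sigma(v)-\sigma(u)\ge\kappa(v-u-\ell)$ for all $a\le u<v\le b$, then the chord $ab$ lies strictly below the graph over $(a,b)$.*

*(iii) If $a$ sees $b$, $b$ sees some $b'>b$, and $b$ is not a breakpoint, then $a$ sees $b'$.*

*Proof of Lemma 1.* Fix $\alpha\in(a,b)$. Average the hypothesis of (i) over $u\in[a,\alpha]$ and $v\in[\alpha,b]$. The mean of $v-u$ is $(b-a)/2>\ell$, so

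$$\frac{t(a)-t(\alpha)}{\alpha-a}>\frac{t(\alpha)-t(b)}{b-\alpha}.$$

This places $t(\alpha)$ below the chord. Under the hypothesis of (ii), the inequality is reversed.

In (iii), the slope of $ab$ is at most $t'(b)$ and the slope of $bb'$ is at least $t'(b)$. The two chords therefore form a convex broken line, and $ab'$ lies on or above it. ∎

We say that $t$ is *convex at scale $D$* on an interval $I$ if any $a,b\in I$ with $D/3<b-a<D$ see each other. In that case, any $a,b\in I$ with $b-a\ge D$ also see each other. To verify this, divide $[a,b]$ into equal parts with length in $[D/2,D)$. Move the interior division points slightly to avoid the breakpoints, and apply Lemma 1(iii) repeatedly.

A finite set $A\subset(0,\bar\alpha]$ is a *concave family* if, for all $a<b$ in $A$, the chord $ab$ lies strictly below the graph over $(a,b)$.

**Proposition 2** (Lubin et al. 2022). *If a set contains $\nu$ points whose pairwise midpoints lie outside it, then each of its formulations has at least $\log_2\nu$ integer variables. In particular, $r_{\mathbb Z}(S)\ge\log_2|A|$ for every concave family $A$.*

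The reason is that among more than $2^r$ integer vectors in $\mathbb Z^r$, two agree modulo 2, and their average is integral.

### 2.2. A Conic Formulation with Shared Labels

Given $r\ge1$, let $m=2^{r-1}$. Give arc $i$ the label $i$ if $i<m$, and the label $m+(i\bmod m)$ otherwise. Let $b_i\in\{0,1\}^r$ be the binary expansion of this label. With $i$ ranging over $0,\dots,M-1$, consider

$$\begin{aligned}&\alpha=\sum_i(p_i\lambda_i+w_i),\qquad y=\sum_i(q_i\lambda_i+h_i),\qquad\sum_i\lambda_i=1,\\&w_ih_i\ge e_i\lambda_i^2,\qquad w_i,h_i,\lambda_i\ge0,\\&(a_i-p_i)\lambda_i\le w_i\le(a_{i+1}-p_i)\lambda_i,\\&z=\sum_i\lambda_ib_i\in\{0,1\}^r.\end{aligned}\tag{6}$$

This system has $M\le2N+1$ rotated second-order cones. Only $z$ is integer.

**Theorem 1.** *The continuous relaxation of (6) projects onto $\operatorname{conv}S$. System (6) is a formulation of $S$ under either of the following conditions:*

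*(i) $2^r\ge2N+1$;*

*(ii) for some $D>0$, the curve $t$ is convex at scale $D$ on $[8D,\bar\alpha]$, and every interval of length $8D$ contains fewer than $2^{r-1}$ breakpoints.*

*Proof of Theorem 1.* Every point of $S$ is obtained with a unit vector $\lambda$. Conversely, if $\lambda_i>0$, the point $(p_i+w_i/\lambda_i,\ q_i+h_i/\lambda_i)$ lies on or above arc $i$, by (4). If $\lambda_i=0$, then $w_i=0$ and $h_i\ge0$. So $(\alpha,y)$ lies on or above a convex combination of graph points, one from each arc with $\lambda_i>0$. This proves the first claim.

If $z$ is binary, these arcs all have label $z$. The lower boundary of the convex hull of the chosen graph points consists of chords between them. It therefore suffices to show that points on equally labeled arcs see each other. Points on a single arc do so by convexity.

Under (i), all labels are distinct. Under (ii), two different arcs with the same label have indices $i\ge m$ and $j\ge i+m$. Each of $(0,a_i]$ and $[a_{i+1},a_j]$ contains at least $m$ breakpoints, so each has length greater than $8D$. The two arcs thus lie over $[8D,\bar\alpha]$ and are more than $D$ apart. Their points see each other. ∎

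### 2.3. Sampling Estimates

**A1.** The samples are the first $N$ terms of an independent sequence with common distribution $P$, which has a density $f$ and a finite mean. Write $G(y)=P(\xi>y)$. For some $y_0$ with $G(y_0)>\bar\alpha$, the density is positive and continuous on $[y_0,\infty)$. It is nonincreasing for all sufficiently large $y$.

We assume A1 through the end of Section 4. "Eventually" means almost surely for all sufficiently large $N$. Constants are deterministic and do not depend on $N$. The samples are almost surely distinct, so $P_N(Q_{uv})$ is within $1/N$ of $v-u$.

Let $\mu=16\ln(2N)/N$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1), applied to intervals, give the following with probability at least $1-2N^{-2}$. For every interval $J$,

$$|P_N(J)-P(J)|\le\sqrt{\mu\max\{P(J),P_N(J)\}}\le\sqrt{\mu\min\{P(J),P_N(J)\}}+\mu.\tag{7}$$

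The second inequality follows from the first. By the Borel–Cantelli lemma, (7) holds eventually, and we work on this event from now on.

Since $\sqrt{\mu p}\le sp+\mu/(4s)$, for every $s\in(0,1)$ and every number $\pi$ within $1/N$ of $P_N(J)$ we have

$$(1-s)P(J)\le\pi+\mu/s,\qquad(1-s)\pi\le P(J)+\mu/s.\tag{8}$$

**Corollary 1.** *Let $D\ge\mu$. Suppose that, on $[8D,\bar\alpha]$, the curve $t$ is convex at scale $D$ and $f(t)\sigma\le C_0$. Then (6) is a formulation of $S$ for some $r\le\log_2(DN)+C$, where $C$ depends only on $C_0$.*

*Proof of Corollary 1.* Consider an interval of length $8D$. Its part in $(0,8D]$ has at most $16DN$ breakpoints. Its part $[u,v]$ in $[8D,\bar\alpha]$ has at most $8DN+1+NP_N([t(v),t(u)])$ breakpoints. We have $P(Y_{uv})=\int_u^vf(t)\sigma\,d\alpha\le8C_0D$. By (8) with $s=1/2$, the total is at most $(29+16C_0)DN$. Apply Theorem 1(ii). ∎

**Lemma 2.** *Fix $\underline\alpha\in(0,\bar\alpha)$ and $\bar\epsilon>0$. There are constants $c,C>0$ such that eventually, for all $\epsilon\in[\sqrt\mu,\bar\epsilon]$ and $\alpha\in[\underline\alpha,\bar\alpha]$,*

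$$y_0\le q(\alpha)<t(\alpha)\le C,\qquad c\sqrt\epsilon\le h(\alpha)\le C\sqrt\epsilon,\qquad c\sqrt\epsilon\le w(\alpha)\le C\sqrt\epsilon.$$

*In particular, $\sigma$, $f(q)$, and $f(t)$ lie between positive constants on this range.*

*Proof of Lemma 2.* By (7), eventually $q(\bar\alpha)\ge y_0$ and $q(\underline\alpha/2)$ is bounded by a constant. Equation (3) gives $t(\alpha)\le t(\underline\alpha)\le q(\underline\alpha/2)+2\epsilon/\underline\alpha$. Thus $[q(\alpha),t(\alpha)]$ lies in a fixed compact interval, on which $0<f_-\le f\le f_+$.

Write $q=q(\alpha)$. For $y\in[q,t(\alpha)]$, the number $\alpha-G_N(y)$ is within $1/N$ of $P_N([q,y])$. By (8) with $s=1/2$,

$$\tfrac12f_-\cdot(y-q)-2\mu\le\alpha-G_N(y)\le2f_+\cdot(y-q)+4\mu.$$

Integrating and using (3) gives $f_-h^2/4-2\mu h\le\epsilon\le f_+h^2+4\mu h$. Since $h$ is bounded and $\mu/\epsilon\le\sqrt\mu\to0$, the bounds on $h$ follow. Taking $y=t(\alpha)$ in the display gives the bounds on $w$. ∎

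## 3. Risk-Adjustable DRCC with a Fixed Radius

In this section $\epsilon>0$ is fixed. Let $q_*=G^{-1}$, and define $t_*,h_*,w_*,\sigma_*$ as in Section 2.1, with $q_*$ and $G$ replacing $q$ and $G_N$. Differentiation gives

$$t_*'=-\sigma_*,\qquad h_*'=\frac1{f(q_*)}-\sigma_*,\qquad w_*'=1-f(t_*)\sigma_*.$$

Therefore

$$t_*''=\frac{\sigma_*}{w_*}\left(2-f(t_*)\sigma_*-\frac1{f(q_*)\sigma_*}\right).\tag{9}$$

**Theorem 2.** *Assume A1 and fix $\epsilon>0$. There is a constant $C$, depending on $P$, $\bar\alpha$, and $\epsilon$, for which the following hold eventually.*

*(i) If $t_*''>0$ on $(0,\bar\alpha]$, then*

$$\log_2\ln N-C\le r_{\mathbb Z}(S)\le r_{01}(S)\le\log_2\ln N+C.$$

*(ii) If $t_*''(\alpha)<0$ for some $\alpha\in(0,\bar\alpha]$, then*

$$\log_2N-C\le r_{\mathbb Z}(S)\le r_{01}(S)\le\log_2N+C.$$

*Formulation (6) attains both upper bounds.*

**Remark 1.** The number $1/\sigma_*$ is the average of $f$ over $[q_*,t_*]$. By (9), case (i) holds at every radius if $f$ is strictly decreasing on $[y_0,\infty)$. When $\bar\alpha<1/2$, this covers normal, logistic, exponential, and lognormal data, as well as Student and Pareto data with finite mean. Case (ii) holds for small radii if $f$ is strictly increasing near some $q_*(\alpha)$ with $\alpha<\bar\alpha$, as happens with a second mode in the tail.

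**Remark 2.** The saving in case (i) requires a positive radius. For $\epsilon=0$, the set (2) is a staircase with corners $(k/N,\xi^{k+1})$, $0\le k\le\bar\alpha N$. No segment between two corners stays in the set. At least $\log_2(\bar\alpha N)$ binary variables are then needed for any distinct samples.

The idea of the proof is that the slope $-\sigma$ moves like a random walk with steps of order $1/N$ and drift $t_*''$. With positive drift, it cannot fall over a stretch much longer than $\ln N$ steps, but it does fall over some stretch of that order.

### 3.1. Local Behavior of the Slope

Put

$$\Delta(u,v)=|P_N(Y_{uv})-P(Y_{uv})|+|P_N(Q_{uv})-P(Q_{uv})|+1/N.$$

**Lemma 3.** *Fix $\underline\alpha\in(0,\bar\alpha)$. There is a constant $C_1$ with the following property. For each $\kappa>0$ there is $\rho>0$ such that eventually, whenever $\underline\alpha\le u<v\le\bar\alpha$ and $v-u\le\rho$,*

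$$\big|\sigma(u)-\sigma(v)-t_*''(u)(v-u)\big|\le\kappa(v-u)+C_1\Delta(u,v).$$

*Proof of Lemma 3.* By (7), $G_N\to G$ uniformly. Since $f>0$ on $[y_0,\infty)$, we have $q\to q_*$ pointwise on $[\underline\alpha,\bar\alpha]$. The last integral in (3) then gives $t\to t_*$ pointwise. These functions are monotone and have continuous limits, so both convergences are uniform. It follows that $h,w,\sigma$ converge uniformly to $h_*,w_*,\sigma_*$.

Evaluate the starred functions at $u$. Let $o(1)$ denote a term that vanishes uniformly as $N\to\infty$ and $\rho\to0$. Uniform continuity of $f$ on compact subsets of $[y_0,\infty)$ gives

$$\begin{aligned}|Y_{uv}|&=(\sigma_*+o(1))(v-u),\\P_N(Y_{uv})&=(f(t_*)\sigma_*+o(1))(v-u)+O(\Delta(u,v)),\\|Q_{uv}|&=(1/f(q_*)+o(1))(v-u)+O(\Delta(u,v)).\end{aligned}$$

The last line uses $|P(Q_{uv})-(v-u)|\le\Delta(u,v)$. Substitute these expressions into (5a)–(5b), divide by $w(v)$, and compare with (9). Lemma 2 bounds the coefficient of $\Delta(u,v)$. ∎

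### 3.2. Upper Bounds

Lemma 3 does not reach tolerances near zero. The next lemma does, and it will also cover shrinking radii. It is deterministic once (8) holds and the samples are distinct.

**Lemma 4.** *Let $f$ be nonincreasing on $[y_1,\infty)$, where $y_1\ge y_0$. Let $\alpha^\circ\in(0,\bar\alpha]$ satisfy $q(\alpha^\circ)\ge y_1$. Let $0<s\le1/8$ and $D\ge300\mu/s^2$. Suppose that every interval $J=[y,y']\subset[y_1,\infty)$ with $|J|P(J)\ge\epsilon/2$ satisfies*

$$\frac{f(y')}{1-4s}\le\frac{P(J)}{|J|}\le(1-4s)f(y),\tag{10a}$$

$$P(J)\ge\min\{3D,\ G(y)/2\}.\tag{10b}$$

*Then, on $[8D,\alpha^\circ]$, the curve $t$ is convex at scale $D$ and $f(t)\sigma\le1$.*

*Proof of Lemma 4.* Put $\delta=\mu/s^2$. The error term in (8) is then $s\delta$, and $\delta\le D/300$. All tolerances below lie in $[8D,\alpha^\circ]$.

*Step 1: $w\ge D$.* Suppose that $w(\alpha)<D$, and let $J=[q(\alpha),t(\alpha)]$. Applying (8) to $J$ and to $[q(\alpha),\infty)$ gives

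$$P(J)\le\frac{1+s}{1-s}D<2D,\qquad G(q(\alpha))\ge8(1-s)D-sD>6D.$$

Extend $J$ to the right until $P(J)=2D$. Then $|J|P(J)\ge hw\ge\epsilon$, so (10b) gives $2D\ge3D$. This is a contradiction.

*Step 2: pointwise bounds.* For $J=[q(\alpha),t(\alpha)]$, Step 1 and (8) yield

$$1-2s\le\frac{P(J)}w\le\frac{1+s}{1-s}.$$

In particular, $|J|P(J)\ge3\epsilon/4$, so (10a) applies. Since $\sigma P(J)/|J|=P(J)/w$, we obtain

$$f(t)\sigma\le\frac{(1-4s)(1+s)}{1-s}\le1-2s,\qquad\frac1{f(q)}\le\frac{1-4s}{1-2s}\,\sigma\le(1-s)\sigma.\tag{11}$$

*Step 3: increments.* Let $u<v$. By (11), $P(Y_{uv})\le(1-2s)(v-u)$. By (8), $P_N(Y_{uv})\le(1-s)(v-u)+2s\delta$. Hence

$$w(v)-w(u)\ge s(v-u-2\delta).\tag{12}$$

For $0<\tau<1/f(q(u))$, the set $J_\tau=\{y\in Q_{uv}:1/f(y)>\tau\}$ is an interval. Let $\pi_\tau$ be the length of $\{\alpha\in[u,v]:q(\alpha)\in J_\tau\}$. It is within $1/N$ of $P_N(J_\tau)$, so $(1-s)P(J_\tau)\le\pi_\tau+s\delta$.

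Integrate over $\tau$, noting that $\int P(J_\tau)\,d\tau=\int_{Q_{uv}}(1/f)\,dP=|Q_{uv}|$. With (11), this gives

$$(1-s)|Q_{uv}|\le\int_u^v\frac{d\alpha}{f(q(\alpha))}+\frac{s\delta}{f(q(u))}\le(1-s)\big(|Y_{uv}|+s\delta\sigma(u)\big).$$

Thus $h(v)-h(u)\le s\delta\sigma(u)$. Together with (12) and (5b), this yields

$$\sigma(u)-\sigma(v)\ge\frac{s\sigma(u)}{w(v)}\,(v-u-3\delta).\tag{13}$$

*Step 4: chords.* Let $D/3<b-a<D$ and $\alpha\in[a,b]$. By Step 1, (5a), and (12),

$$0.999\,w(a)\le w(\alpha)\le2w(a).$$

By Step 1, (4), the upward direction of the jumps of $\sigma$, and (13),

$$e^{-2}\sigma(a)\le\sigma(\alpha)\le1.002\,\sigma(a).$$

Since $2e^2\cdot1.002/0.999<15$, the factor $s\sigma(u)/w(v)$ stays in some interval $[\kappa,15\kappa]$ with $\kappa>0$ as $u,v$ range over $[a,b]$. So (13) implies $\sigma(u)-\sigma(v)\ge\kappa(v-u-45\delta)$ there. As $45\delta<D/6<(b-a)/2$, Lemma 1(i) shows that $a$ sees $b$. ∎

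*Proof of Theorem 2 (upper bounds).* Case (ii) follows from Theorem 1(i). For case (i), set $D=\Lambda\mu$, where $\Lambda\ge300\cdot64$ is a constant chosen below.

We first treat small tolerances. A finite mean implies $yG(y)\to0$. Choose $y_1>\max\{y_0,0\}$ so that $f$ is nonincreasing and $yG(y)\le\epsilon/32$ on $[y_1,\infty)$. Let $J=[y,y']\subset[y_1,\infty)$ satisfy $|J|P(J)\ge\epsilon/2$. Then

$$G\big(y+|J|/4\big)\le\frac{\epsilon}{8|J|}\le\frac{P(J)}4.$$

At least three quarters of the mass of $J$ therefore lies in its first quarter. It follows that

$$f(y)\ge\frac{3P(J)}{|J|},\qquad f(y')\le\frac{P(J)}{3|J|},\qquad G(y)\le\tfrac54P(J).$$

Thus (10a)–(10b) hold with $s=1/8$. Lemma 4 eventually applies with $\alpha^\circ=\min\{\bar\alpha,G(y_1)/2\}$.

Next let $\underline\alpha=\alpha^\circ/2$, and let $2\kappa>0$ be the minimum of $t_*''$ on $[\underline\alpha,\bar\alpha]$. Take $u<v$ in this interval with $v-u\le D$. Lemma 2 gives $P(Y_{uv})=O(D)$, and we have $P_N(Q_{uv})\le D+1/N$. By (7), $\Delta(u,v)\le C_2\sqrt\Lambda\,\mu$, where $C_2$ does not depend on $\Lambda$. Choose $\Lambda\ge(6C_1C_2/\kappa)^2$. Since $D\to0$, Lemma 3 eventually gives

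$$\sigma(u)-\sigma(v)\ge\kappa(v-u)-C_1C_2\sqrt\Lambda\,\mu\ge\kappa(v-u-D/6).$$

By Lemma 1(i), $t$ is convex at scale $D$ on $[\underline\alpha,\bar\alpha]$.

The two ranges eventually overlap by more than $D$. So $t$ is convex at scale $D$ on $[8D,\bar\alpha]$. Lemmas 2 and 4 bound $f(t)\sigma$ there. Corollary 1 now applies with $DN=16\Lambda\ln(2N)$. ∎

### 3.3. Lower Bounds

The first lower bound needs no condition on $t_*''$. We state it uniformly in the radius for use in Section 4.

**Proposition 3.** *Fix $\bar\epsilon>0$. There is $c>0$ such that eventually, for every $\epsilon\in[\sqrt\mu,\bar\epsilon]$, there is a concave family with at least $c\ln N$ points.*

*Proof of Proposition 3.* Apply Lemma 2 on $[\bar\alpha/2,\bar\alpha]$. It gives constants $\bar\sigma,R,f_+$ such that $\sigma\le\bar\sigma$ and $\sup w/\inf w\le R$ there, and $f\le f_+$ on $[q(\bar\alpha),q(\bar\alpha/2)]$. Put $\gamma=8\bar\sigma f_+$ and $n=\lfloor\ln N/(2\gamma)\rfloor$.

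We claim that eventually there is an interval $I=[k_0/N,(k_0+n)/N]\subset[\bar\alpha/2,\bar\alpha]$, with $k_0$ an integer, such that

$$\xi^k-\xi^{k+1}\ge4\bar\sigma/N\qquad(k_0\le k<k_0+n).\tag{14}$$

The numbers $U_k=G(\xi^k)$ are uniform order statistics. It suffices to find $n$ consecutive spacings $U_{k+1}-U_k\ge\gamma/(2N)$ in the stated range. The spacings are jointly distributed as $E_k/(E_0+\dots+E_N)$, with independent standard exponential variables $E_k$. The denominator exceeds $2N$ with exponentially small probability.

A block of $n$ indices has all $E_k\ge\gamma$ with probability $e^{-\gamma n}\ge N^{-1/2}$. For large $N$, at least $\bar\alpha N/(3n)$ disjoint blocks are available. They all fail with probability at most $\exp(-\bar\alpha\sqrt N/(3n))$. Both failure probabilities are summable, which proves the claim.

For $u<v$ in $I$, (14) gives $|Q_{uv}|\ge4\bar\sigma(v-u-1/N)$. We also have $|Y_{uv}|\le\bar\sigma(v-u)$ and $w(v)-w(u)\le v-u$. By (5a)–(5b),

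$$\sigma(v)-\sigma(u)\ge\frac{2\bar\sigma}{w(v)}\Big(v-u-\frac2N\Big)\ge\frac{2\bar\sigma}{\sup_Iw}\Big(v-u-\frac{2R}N\Big).$$

By Lemma 1(ii), points of $I$ spaced $5R/N$ apart form a concave family. There is room for at least $n/(5R)$ of them. ∎

In case (ii), estimate (7) alone would give only order $N/\ln N$ points. We remove the logarithm by discarding a small set of atypical locations.

**Proposition 4.** *Fix $\epsilon>0$. If $t_*''$ is negative somewhere on $(0,\bar\alpha]$, then there is $c>0$ such that eventually there is a concave family with at least $cN$ points.*

*Proof of Proposition 4.* By continuity of $t_*''$ and Lemma 3, there are $\kappa>0$ and a fixed compact interval $I\subset(0,\bar\alpha]$ of positive length such that eventually

$$\sigma(v)-\sigma(u)\ge\kappa(v-u)-C_1\Delta(u,v)\qquad(u<v\text{ in }I).\tag{15}$$

Let $\eta\in(0,1/2]$ be a constant chosen below, and let $L\ge2$. Unions of at most $N/L$ intervals have Vapnik–Chervonenkis dimension at most $2N/L$. By Sauer's lemma and the Vapnik–Chervonenkis inequality (Devroye et al. 1996, Theorem 12.5), the probability that some such union $U$ has $|P_N(U)-P(U)|>\eta^2/4$ is at most

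$$8(eL/2)^{2N/L}e^{-N\eta^4/512}.$$

Choose $L=L(\eta)$ so that this is summable. Eventually no such union exists.

Call a bounded open interval $J$ *heavy* if

$$P_N(J)-P(J)>\eta\,(P+P_N)(J)+L/N.$$

Call it *light* if the same holds with $P$ and $P_N$ exchanged. A disjoint family of heavy intervals has at most $N/L$ members, so its union has $(P+P_N)$-measure at most $\eta/4$.

Every compact subset of the union of all heavy intervals has a minimal finite subcover. Such a subcover splits into two disjoint families. Hence the union of all heavy intervals has measure at most $\eta/2$, and the same holds for light intervals. Let $B$ be the union of all heavy and light intervals, so that $(P+P_N)(B)\le\eta$.

A bounded interval $J$ containing a point outside $B$ is a decreasing intersection of open intervals that are neither heavy nor light. Thus $|P_N(J)-P(J)|\le\eta(P+P_N)(J)+L/N$, which implies

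$$|P_N(J)-P(J)|\le4\eta\min\{P(J),P_N(J)\}+2L/N.\tag{16}$$

Call $a\in I$ *good* if $q(a)\notin B$ and $t(a)\notin B$. The other points of $I$ have Lebesgue measure at most

$$P_N(B)+\frac{P(B)}{\inf_If(t)\sigma}.$$

By Lemma 2, this is at most $|I|/2$ when $\eta$ is small enough.

Let $a$ be good and $a\le u<v\le b\in I$. Write $Y_{uv}=Y_{av}\setminus Y_{au}$ and $Q_{uv}=Q_{av}\setminus Q_{au}$. Each of the four intervals on the right is empty or contains $t(a)$ or $q(a)$. The $Y$-intervals have $P$-mass $O(b-a)$, and the $Q$-intervals have $P_N$-mass at most $b-a+1/N$. By (16),

$$\Delta(u,v)\le C_3\big(\eta(b-a)+L/N\big),$$

where $C_3$ does not depend on $\eta$ or $L$.

Require also $\eta\le\kappa/(4C_1C_3)$, and set $L'=5C_1C_3L/\kappa$. If $b-a\ge L'/N$, then (15) gives the hypothesis of Lemma 1(ii) with $\ell=9(b-a)/20$. Any set of good points at mutual distance at least $L'/N$ is therefore a concave family. A maximal such set has at least $|I|N/(4L')$ points. ∎

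*Proof of Theorem 2 (lower bounds).* Combine Proposition 2 with Proposition 3 in case (i), and with Proposition 4 in case (ii). ∎

## 4. Risk-Adjustable DRCC with a Shrinking Radius

The radius is often reduced as more data arrive. We track this dependence under a quantitative form of monotonicity.

**A2.** For some $\beta>0$, the function $e^{\beta y}f(y)$ is nonincreasing on $[y_0,\infty)$.

This holds for a log-concave density when $y_0$ lies strictly to the right of all its modes.

**Theorem 3.** *Assume A1 and A2. There is a constant $C$, depending only on $P$ and $\bar\alpha$, such that eventually, for all $\epsilon$ with $C\sqrt{\ln N/N}\le\epsilon\le1$,*

$$\max\Big\{\log_2\ln N,\ \tfrac12\log_2\tfrac1\epsilon\Big\}-C\ \le\ r_{01}(S)\ \le\ \log_2\ln N+\log_2\tfrac1\epsilon+C.$$

*Formulation (6) attains the upper bound.*

*Proof of Theorem 3.* For the upper bound, we use Lemma 4 with $y_1=y_0$ and $\alpha^\circ=\bar\alpha$. Let $J=[y,y']\subset[y_0,\infty)$ satisfy $|J|P(J)\ge\epsilon/2$. Since $P(J)\le f(y_0)|J|$, the number $\tau=\beta|J|$ is at least $\beta\sqrt{\epsilon/(2f(y_0))}$. By A2,

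$$\Big(1+\frac\tau2\Big)f(y')\le\frac{e^\tau-1}\tau f(y')\le\frac{P(J)}{|J|}\le\frac{1-e^{-\tau}}\tau f(y)\le\frac{f(y)}{1+\tau/2}.$$

So (10a) holds with $s=c\sqrt\epsilon$ for a small constant $c\le1/8$. Set $D=300\mu/s^2$.

A2 also gives $G(y')\le e^{-\tau}G(y)$. If $\tau\ge1$, this implies $P(J)\ge G(y)/2$. If $\tau<1$, then $P(J)\ge\beta\epsilon/2$, which is at least $3D$ when $C$ is large. This proves (10b). Lemma 4 and Corollary 1 give the upper bound, because $DN=O(\ln N/\epsilon)$.

The first term of the lower bound follows from Propositions 2 and 3. For the second, cut $(\bar\alpha/2,\bar\alpha)$ at the breakpoints. By (4) and Lemma 2, the function $\ln\sigma$ maps the resulting open pieces onto intervals of total length

$$\int_{\bar\alpha/2}^{\bar\alpha}\frac2{w(\alpha)}\,d\alpha\ge\frac{c'}{\sqrt\epsilon}.$$

By Lemma 2 again, all these images lie in one interval of constant length. Hence $\sigma$ takes some value in the interiors of at least $c''/\sqrt\epsilon$ different arcs.

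If two non-breakpoints $a<b$ see each other, strict convexity of the arcs places the slope of their chord strictly above $t'(a)$ and strictly below $t'(b)$. So no two of the points just found see each other. Fixing the binary variables of a formulation yields a convex subset of $S$. These points therefore require distinct binary vectors. ∎

**Remark 3.** The last argument shows that Theorem 2(i) fails if $t_*''>0$ is weakened to $t_*''\ge0$. Fix $\epsilon$. Let $f$ be nonincreasing on $[y_0,\infty)$ and constant on a neighborhood of $[q_*(\alpha),t_*(\alpha)]$ for some $\alpha<\bar\alpha$. Then $t_*''\ge0$ by (9). By (7), $\ln\sigma$ varies by only $O(\sqrt\mu)$ on a fixed interval around $\alpha$. The same counting gives $r_{01}(S)\ge\frac12\log_2(N/\ln N)-O(1)$.

## 5. Multiple Risk-Adjustable DRCCs

Zhang (2023) also considers $\Theta$ individual constraints:

$$\min_{x\in\mathcal X,\ \alpha\in W}\Big\{c^\top x+\sum_{\theta=1}^\Theta g_\theta(\alpha_\theta):\ (\alpha_\theta,T_\theta x)\in S_\theta,\ \theta=1,\dots,\Theta\Big\}.\tag{17}$$

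Each $S_\theta$ has the form (2), with its own $N$ samples, positive radius, and curve $t_\theta$.

**Corollary 2.** *Fix $\Theta$ and the radii, and suppose that every constraint satisfies the assumptions of Theorem 2(i). Eventually, the minimum number of integer variables for $S_1\times\dots\times S_\Theta$ is $\Theta\log_2\ln N+O(1)$. If $\mathcal X$, $W$, and the $g_\theta$ are convex, then (17) is the minimum of $O((\ln N)^\Theta)$ convex programs.*

*Proof of Corollary 2.* For the upper bound, use (6) for each constraint. Enumerating the binary variables gives the convex programs. For the lower bound, take the product of the graph points of the concave families from Proposition 3. Two distinct members differ in some factor $\theta$, and their midpoint leaves $S_\theta$. Apply Proposition 2. ∎

The hardness proof in Zhang (2023, Theorem 1) uses two DRCCs of radius zero for each binary variable. Concave families allow one DRCC, with its given samples and positive radius, to carry many binary variables.

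**Theorem 4.** *Suppose that $S_\theta$ has a concave family of size $2^{k_\theta}$ for each $\theta$, and let $k=\sum_\theta k_\theta$. For every linear system $Hz\ge d$ in $k$ variables, there is an instance of (17) with these sets $S_\theta$ that has a feasible solution of value at most zero if and only if the system has a solution in $\{0,1\}^k$. In this instance, $\mathcal X$ is a polytope in $\sum_\theta2^{k_\theta}$ continuous variables, $W=[0,\bar\alpha]^\Theta$, and $g_\theta(\alpha)=\alpha$.*

*Proof of Theorem 4.* Index the concave family of $S_\theta$ as $a_{\theta\zeta}$, $\zeta\in\{0,1\}^{k_\theta}$. Let $\mathcal X$ require that each block $x_\theta=(x_{\theta\zeta})_\zeta$ is a probability vector, and that $z=\big(\sum_\zeta x_{\theta\zeta}\zeta\big)_{\theta}$ satisfies $Hz\ge d$. Define

$$T_\theta x=\sum_\zeta x_{\theta\zeta}\,t_\theta(a_{\theta\zeta}),\qquad\hat\alpha_\theta=\sum_\zeta x_{\theta\zeta}\,a_{\theta\zeta},\qquad c^\top x=-\sum_\theta\hat\alpha_\theta.$$

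The graph points of a concave family are the vertices of their convex hull. The upper boundary of this hull consists of the chords between consecutive points. Hence $T_\theta x\le t_\theta(\hat\alpha_\theta)$, with equality exactly when $x_\theta$ is a unit vector.

Feasibility requires $t_\theta(\alpha_\theta)\le T_\theta x$. Since $t_\theta$ is strictly decreasing, $\alpha_\theta\ge\hat\alpha_\theta$, and equality is possible exactly when $x_\theta$ is a unit vector. The objective is $\sum_\theta(\alpha_\theta-\hat\alpha_\theta)$. It can therefore be at most zero exactly when $\mathcal X$ contains a point whose blocks are all unit vectors. Such points correspond to the binary solutions of $Hz\ge d$. ∎

In the setting of Corollary 2, the constraints of (17) can thus be written with $\Theta\log_2\ln N+O(1)$ binary variables. They can also encode every 0–1 linear system with $\Theta\log_2\ln N-O(1)$ variables.

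## 6. Conclusions

We studied exact formulations of a risk-adjustable Wasserstein chance constraint with a sampled right-hand side. Under A1 and with a fixed radius, the minimum number of integer variables is almost surely $\log_2\ln N+O(1)$ when the population worst-case VaR has a positive second derivative. It is $\log_2N+O(1)$ when that derivative is negative somewhere. In both cases formulation (6) reaches the minimum up to an additive constant. Additional continuous variables, other convex constraints, and general integers cannot improve on this.

The constants in our proofs are large and were not optimized, and we make no claim about solver performance at moderate $N$. Two questions remain open. One is the exact count when $t_*''$ is nonnegative but has zeros. The other is the coefficient of $\log_2(1/\epsilon)$ for shrinking radii, which Theorem 3 places between $1/2$ and $1$.

## References

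Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: A survey of some recent advances. *ESAIM Probab. Statist.* 9:323–375.

Browne R (2024) An overview of minimum convex cover and maximum hidden set. arXiv:2403.01354.

Browne R, Kasthurirangan PN, Mitchell JSB, Polishchuk V (2023) Constant-factor approximation algorithms for convex cover and hidden set in a simple polygon. *Proc. 64th IEEE Sympos. Foundations Comput. Sci.*

Ceria S, Soares J (1999) Convex programming for disjunctive convex optimization. *Math. Programming* 86:595–614.

Chen Z, Kuhn D, Wiesemann W (2024) Data-driven chance constrained programs over Wasserstein balls. *Oper. Res.* 72(1):410–424.

Devroye L, Györfi L, Lugosi G (1996) *A Probabilistic Theory of Pattern Recognition* (Springer, New York).

Elçi Ö, Noyan N, Bülbül K (2018) Chance-constrained stochastic programming under variable reliability levels with an application to humanitarian relief network design. *Comput. Oper. Res.* 96:91–107.

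Erdős P, Rényi A (1970) On a new law of large numbers. *J. Anal. Math.* 23:103–111.

Ho-Nguyen N, Kılınç-Karzan F, Küçükyavuz S, Lee D (2022) Distributionally robust chance-constrained programs with right-hand side uncertainty under Wasserstein ambiguity. *Math. Programming* 196:641–672.

Kiefer J, Wolfowitz J (1976) Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* 34:73–85.

Lejeune MA, Shen S (2016) Multi-objective probabilistically constrained programs with variable risk: Models for multi-portfolio financial optimization. *Eur. J. Oper. Res.* 252(2):522–539.

Lubin M, Vielma JP, Zadik I (2022) Mixed-integer convex representability. *Math. Oper. Res.* 47(1):720–749.

Shen H, Jiang R (2021) Convex chance-constrained programs with Wasserstein ambiguity. arXiv:2111.02486.

Shen S (2014) Using integer programming for balancing return and risk in problems with individual chance constraints. *Comput. Oper. Res.* 49:59–70.

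Vielma JP, Nemhauser GL (2011) Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Math. Programming* 128:49–72.

Xie W (2021) On distributionally robust chance constrained programs with Wasserstein distance. *Math. Programming* 186:115–155.

Zhang Y (2023) Integer programming approaches for distributionally robust chance constraints with adjustable risks. arXiv:2303.15282.

Zhang Y, Dong J (2022) Building load control using distributionally robust chance-constrained programs with right-hand side uncertainty and the risk-adjustable variants. *INFORMS J. Comput.* 34(3):1531–1547.
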